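# Non-Clashing Teaching in Graphs: The Optimality of Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-clashing teaching, due to Kirkpatrick et al. [ALT 2019] and Fallat et al. [JMLR 2023], needs no more examples than any other collusion-free model of batch teaching. Whether $k$ examples per concept suffice for a set of closed neighborhoods in an $n$-vertex graph can be decided in $2^{O(kn\log n)}$ time by trying all teaching maps. The lower bounds of Chalopin et al. [COLT 2024], Ganian et al. [ICLR 2025], and Bhore et al. [ICLR 2026] all leave room for a $2^{O(n)}$-time algorithm, and Ganian et al. asked whether the logarithmic factor can be removed.

We prove that, under the Exponential Time Hypothesis, exhaustive search is optimal up to a constant factor in the exponent. With negative examples, this holds for every $k\le(\log n)/100$, including $k=1$. It follows that the complexity of computing the non-clashing teaching dimension is $2^{\Theta(n\log^2 n)}$. With positive examples only, exhaustive search is optimal for every $k\le n^{1-\varepsilon}$, and the unrestricted problem needs $2^{\Omega(n^2/\log n)}$ time. Thus, the question of Ganian et al. has a negative answer, and the positive variant is much harder to solve exactly than the general one.

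## 1 Introduction

In machine teaching, a teacher chooses a few labeled examples from which a learner has to identify a target concept. Goldman and Mathias [GM96] formulated the standard criterion that prevents the two parties from using the examples as an arbitrary code. Among the batch models that meet it, *non-clashing teaching* uses the fewest examples [KSZ19, FKS+23].

Let $\mathcal C\subseteq 2^V$ be a concept class over a finite set $V$ of *points*. A *teaching map* assigns a set $T(C)\subseteq V$, labeled according to $C$, to each $C\in\mathcal C$. It is a *non-clashing teaching map* (NCTM) if $T(C)\cup T(C')$ meets the symmetric difference $C\triangle C'$ for all distinct $C,C'\in\mathcal C$. Its *size* is $\max_C|T(C)|$, and it is *positive* if $T(C)\subseteq C$ for all $C$. The least sizes of an NCTM and of a positive NCTM are denoted by $\mathrm{NCTD}(\mathcal C)$ and $\mathrm{NCTD}^+(\mathcal C)$.

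Both numbers are NP-hard to compute [KSZ19]. Since every finite class can be represented by closed neighborhoods in a graph, their finer complexity has been studied for neighborhoods and balls in an $n$-vertex graph $G$. The lower bounds in this line of work assume the Exponential Time Hypothesis (ETH).

Chalopin, Chepoi, Mc Inerney, and Ratel [CCMR24] excluded $2^{o(n)}$ time for the positive variant on the set of all balls. Ganian, Khazaliya, Mc Inerney, and Rocton [GKMR25] called this problem Strict Non-Clash, and called its version for a given set of balls Non-Clash. For graphs of diameter $D$ and teaching sets of size $k$, they gave a $2^{O(nDk\log n)}$-time algorithm and excluded $2^{o(nDk)}$ time. They asked whether $2^{O(nDk)}$ time is achievable.

Bhore, Khazaliya, and Mc Inerney [BKM26] turned to closed neighborhoods and also treated negative examples. They excluded $2^{o(f(k)n)}$ time for both variants, and solved the positive one in $2^{O(|E(G)|)}$ time, which they showed to be optimal on sparse graphs. Khazaliya and Kuske [KK26] then proved NP-completeness for planar graphs and $k=1$.

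The hard instances behind the lower bounds of [GKMR25] have $D=k=2$, and those of [BKM26] have $k=1$. Hence, none of these results rules out an algorithm that runs in $2^{O(n)}$ time for all $k$.

### 1.1 Our Contributions

We consider the two problems defined in [BKM26].

> **N-NCTD** (resp. **N-NCTD$^+$**)
>
> **Input:** An $n$-vertex graph $G$, a set $\mathcal B$ of its closed neighborhoods, and a budget $k\ge1$.
>
> **Question:** Does $\mathcal B$ have an NCTM (resp. a positive NCTM) of size at most $k$?

In Section 3, we show that both problems need $2^{\Omega(kn\log n)}$ time for every $k\le(\log n)/100$, with an absolute constant in the exponent (Theorem 3). This closes the gap left in [BKM26]. It also determines the complexity of N-NCTD with unrestricted $k$, which is $2^{\Theta(n\log^2n)}$ (Theorem 7).

In Section 4, we treat the positive variant, where budgets linear in $n$ can be necessary. We prove a lower bound of $2^{\Omega(kn\log^2(n/k)/\log n)}$ for all $k$ up to a constant fraction of $n$ (Theorem 8). This matches exhaustive search for $k\le n^{1-\varepsilon}$, for every fixed $\varepsilon>0$. For linear $k$, it gives $2^{\Omega(n^2/\log n)}$. So, on dense graphs, the exponent of the $2^{O(|E(G)|)}$-time algorithm can be improved by at most a logarithmic factor. Table 1 summarizes the results.

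| Problem | Budget | Previous lower bound | Our lower bound | Exhaustive search |
|---|---|---|---|---|
| both | $k=1$ | $2^{\Omega(n)}$ | $2^{\Omega(n\log n)}$ (Th. 3) | $2^{O(n\log n)}$ |
| both | $k\le(\log n)/100$ | $2^{\Omega(n)}$ | $2^{\Omega(kn\log n)}$ (Th. 3) | $2^{O(kn\log n)}$ |
| N-NCTD | any | $2^{\Omega(n)}$ | $2^{\Omega(n\log^2n)}$ (Th. 7) | $2^{O(n\log^2n)}$ |
| N-NCTD$^+$ | $k\le n^{1-\varepsilon}$ | $2^{\Omega(n)}$ | $2^{\Omega(\varepsilon^2kn\log n)}$ (Th. 8) | $2^{O(kn\log n)}$ |
| N-NCTD$^+$ | any | $2^{\Omega(n)}$ | $2^{\Omega(n^2/\log n)}$ (Th. 8) | $2^{O(n^2)}$ |

*Table 1: Running times under the ETH. The previous lower bounds are from [BKM26].*

All our lower bounds hold for split graphs of diameter 2. For $k\ge2$, they also hold when $\mathcal B$ consists of all closed neighborhoods or of all balls. Taking $D=k=2$ shows that, unless the ETH fails, not even Strict Non-Clash has a $2^{O(nDk)}$-time algorithm. This answers the question of [GKMR25].

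To match exhaustive search, a reduction must make a constant fraction of all $kn$ examples encode $\Omega(\log n)$ variables each. It can afford only a constant number of points and auxiliary concepts per teaching set, so both must be heavily shared. The difficulty is that a shared point may distinguish many pairs at once and let the teacher bypass the intended constraints. We prevent this with gadgets in which counting forces the entire budget to be spent locally.

Several ingredients come from earlier work. Packing logarithmically many variables into one choice, and spreading the constraints by a coloring, follows Cygan et al. [CFG+17]. Our counting is the equality case of the average-degree bound of [KSZ19]. Forcing an example by a smaller concept appears in [CCMR24, GKMR25, BKM26], and tournaments were connected to non-clashing teaching by Simon [Sim23]. Section 4 uses Beneš routing [Ben64], and routing networks have been used in reductions before, e.g., in [PS94, CDNW25].

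## 2 Conflict Systems and Split Graphs

In this section, we fix the source and the target of our reductions. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A point of $C\triangle C'$ *distinguishes* $C$ and $C'$. Two distinct concepts *clash* if no point of their teaching sets distinguishes them. For positive teaching sets, this means that $T(C)\subseteq C'$ and $T(C')\subseteq C$.

A *budget function* is a positive integer function $k(n)$, computable in time polynomial in $n$, with $k(n+1)\le2k(n)$. A problem *with budget $k$* is its restriction to the instances whose budget is $k(|V(G)|)$.

A *conflict system* is a simple graph, whose vertices and edges we call *nodes* and *conflicts*, together with two sets $S(a,a'),S(a',a)\subseteq[3]$ for each conflict $aa'$. An assignment $\sigma$ of values in $[3]$ to the nodes *violates* $aa'$ if $\sigma(a)\in S(a,a')$ and $\sigma(a')\in S(a',a)$. A *solution* is an assignment that violates no conflict.

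**Lemma 1.** *Unless the ETH fails, there is $\delta>0$ such that solvability of conflict systems with $M$ nodes and maximum degree at most 6 cannot be decided in $O(2^{\delta M})$ time.*

*Proof.* By the Sparsification Lemma [IPZ01], the ETH yields $\delta'>0$ such that 3-SAT with $m$ clauses has no $O(2^{\delta'm})$-time algorithm. We may assume that no clause contains a variable twice.

We apply the standard reduction of occurrences. Replace a variable with $t$ occurrences by $\max\{t,3\}$ copies, use a different copy for each occurrence, and force the copies to be equal by a cycle of implications. The new formula has at most $10m$ clauses. Each variable lies in at most three clauses, and any two clauses share at most one variable.

Write each clause as a triple of literals, repeating a literal if needed, and make it a node. Join two clauses if they contain complementary literals, and let the two sets of this conflict be the positions of these literals. The maximum degree is at most 6. A solution selects one literal per clause with no two selected literals complementary, so it exists if and only if the formula is satisfiable. ∎

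The next lemma, a variant of the usual representation of classes by graphs, lets us work with abstract concept classes.

**Lemma 2.** *Let $\mathcal C\subseteq2^V$ be a class whose concepts have at least two points each, and let $n\ge|V|+|\mathcal C|+3$. In time polynomial in $n$, one can construct an $n$-vertex split graph $G$ of diameter 2 and a set $\mathcal B$ of closed neighborhoods with $\mathrm{NCTD}(\mathcal B)=\mathrm{NCTD}(\mathcal C)$ and $\mathrm{NCTD}^+(\mathcal B)=\mathrm{NCTD}^+(\mathcal C)$. Moreover, the set of all balls of $G$ has a positive NCTM of size at most $\max\{2,\mathrm{NCTD}^+(\mathcal C)\}$.*

*Proof.* The clique of $G$ consists of a universal vertex $o$ and a vertex $x_C$ for each $C\in\mathcal C$. The independent set $I$ consists of $V$ and at least two further vertices, enough to reach $n$ vertices in total. The neighbors of $x_C$ in $I$ are the points of $C$. Let $\mathcal B=\{N[x_C]:C\in\mathcal C\}$. A vertex outside $V$ lies in all or none of these sets, which gives the two equalities.

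The balls of $G$ are the singletons, the sets $N[v]$ for $v\in I$, the members of $\mathcal B$, and $V(G)$. Teach a singleton by its vertex, $N[v]$ by $\{v,o\}$, and $V(G)$ by two vertices of $I\setminus V$. Teach $N[x_C]$ as $C$ is taught in an optimal positive NCTM, adding points of $C$ if that set has fewer than two.

No singleton contains the teaching set of another ball. The ball $N[v]$ has only one vertex in $I$, so it contains the teaching set of no other non-singleton ball. No member of $\mathcal B$ contains the teaching set of $V(G)$. Hence, no two balls clash. ∎

Neither dimension decreases when concepts are added. In our reductions, YES-instances always have a positive NCTM of size at most $k$. So, for $k\ge2$, the reductions remain correct if $\mathcal B$ is enlarged to any set of balls, as claimed in Section 1.1.

## 3 Tight Bounds When Negative Examples Are Allowed

In this section, we give one reduction that works for both variants, and deduce the complexity of N-NCTD from it.

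**Theorem 3.** *Unless the ETH fails, there is $\gamma>0$ with the following property. For every budget function $k$ with $k(n)\le(\log n)/100$ for all large $n$, neither N-NCTD nor N-NCTD$^+$ with budget $k$ can be solved in $O(2^{\gamma k(n)n\log n})$ time.*

We need two combinatorial lemmas. The first allows $q$ concepts to share $O(q)$ points while each of them freely chooses one of polynomially many labels. Its full strength is needed for $k=1$.

**Lemma 4.** *Let $\Lambda$ be a set of sufficiently large size $L$, and let $q=L^9$. There are nonempty sets $P(i,\lambda)\subseteq[4q]$, for $i\in[q]$ and $\lambda\in\Lambda$, such that the following hold with $P(i)=\bigcup_\lambda P(i,\lambda)$.*

*(a) For each $i$, the sets $P(i,\lambda)$ are pairwise disjoint.*

*(b) If $i\ne j$, then $|P(i)\cap P(j)|\le1$.*

*(c) For all $\lambda_1,\dots,\lambda_q\in\Lambda$, the sets $P(i,\lambda_i)$ have distinct representatives.*

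*Such sets can be found in $2^{O(q^2\log L)}$ time.*

*Proof.* Start with $2q$ indices $i$, and form each $P(i,\lambda)$ by $L$ independent uniform draws from $[4q]$. Each index makes $L^2$ draws.

The expected number of indices that draw some element twice is at most $2q\cdot L^4/(4q)$. The expected number of pairs violating (b) is at most $(2q)^2L^8/(4q)^2$. Both are $o(q)$. By Markov's inequality, with probability $1-o(1)$, deleting at most $q$ indices establishes (a) and (b).

The probability that some $t\le2q$ of the sets $P(i,\lambda)$ all lie in a common $t$-element set is at most
$$\sum_{t=1}^{2q}(2qL)^t(4q)^t\Big(\frac{t}{4q}\Big)^{Lt}\le\sum_{t\ge1}\big(8L^{19}2^{-L}\big)^t=o(1).$$
If this does not happen, then Hall's theorem gives (c). Thus, for some outcome, we can keep $q$ indices that satisfy all three conditions.

To find the sets, try all of the at most $(L+1)^{4q^2}$ families satisfying (a), and test (c) by $L^q$ matching computations. ∎

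The second lemma distributes the nodes of a conflict system into groups that barely interact.

**Lemma 5.** *Consider a conflict system of maximum degree at most 6 with at most $gw/2$ nodes, where $g>72(w+1)$. In polynomial time, its nodes can be distributed into $g$ groups of size at most $w$, with no conflict inside a group and at most one conflict between any two groups.*

*Proof.* Place the nodes one at a time. In addition to the stated conditions, keep nodes at distance at most 2 in different groups. When placing $a$, exclude:

- the at most $g/2$ full groups;
- the at most 36 groups containing a node within distance 2 of $a$;
- the at most $36w$ groups already joined by a conflict to a group containing a neighbor of $a$.

Some group remains. The placed neighbors of $a$ lie in distinct groups, so putting $a$ in a remaining group preserves all conditions. ∎

We now give the reduction. Concepts come in *cells*, which behave like $2k$-dimensional cubes. A cell has as many adjacent pairs as it has examples to spend, so it cannot use outside points. Special cells, the *anchors*, force the examples of the other cells to be positive. Each of these examples then encodes the values of $\Theta(\log n)$ nodes.

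**Lemma 6.** *There is $c>0$ such that the following holds for all large $n$ and all $1\le k\le(\log n)/100$. Given a conflict system of maximum degree at most 6 with at most $ckn\log n$ nodes, one can construct in $2^{O(\sqrt n)}$ time a class $\mathcal C$ that satisfies the hypotheses of Lemma 2. If the system is solvable, then $\mathrm{NCTD}^+(\mathcal C)\le k$, and otherwise $\mathrm{NCTD}(\mathcal C)>k$.*

*Proof.* Set
$$r=\Big\lfloor\frac{\log n}{200}\Big\rfloor,\qquad\Lambda=[3]^r,\qquad q=|\Lambda|^9,\qquad w=rk4^kq^2,\qquad g=\Big\lfloor\frac{n}{10\cdot4^kq^2}\Big\rfloor.$$
Then $q\le n^{0.09}$ and $4^k\le n^{0.02}$. For large $n$, we get $w\le n^{1/4}$, $g\ge n^{0.8}/20$, and $gw\ge rkn/20$. So, for a small absolute constant $c$, Lemma 5 distributes the nodes into $g$ groups. The sets of Lemma 4 can be found within the allowed time.

A *cell* $Q$ consists of $4k$ pairwise disjoint nonempty sets $F(Q,s,b)$, for $s\in[k]$ and $b\in\mathbb Z_4$, and a set $X(Q)$ disjoint from all of them. We call $F(Q,s,b)$ a *facet* in *slot* $s$. The cell contributes the $4^k$ concepts
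$$C(Q,t)=X(Q)\cup\bigcup_{s\in[k]}\big(F(Q,s,t_s)\cup F(Q,s,t_s+1)\big),\qquad t\in\mathbb Z_4^k.$$
The *core* of $C(Q,t)$ is $C(Q,t)\setminus X(Q)$. We construct the points and the cells as follows.

1. Each group has its own *pools* $(s,b,h)$, for $s\in[k]$, $b\in\mathbb Z_4$, and $h\in[q]$. Each pool is a new copy of $[4q]$.

2. Each group has $q^2$ *main cells*, indexed by $(i,j)\in[q]^2$. Let $Q$ be the cell $(i,j)$ and let $\lambda\in\Lambda$. The set $F(Q,1,b,\lambda)$ is the copy of $P(j,\lambda)$ in the pool $(1,b,i)$. For $s\ge2$, the set $F(Q,s,b,\lambda)$ is the copy of $P(i,\lambda)$ in the pool $(s,b,j)$. The facets are $F(Q,s,b)=\bigcup_\lambda F(Q,s,b,\lambda)$.

3. A *register* is a triple $(Q,t,s)$, where $Q$ is a main cell, $t\in\mathbb Z_4^k$, and $s\in[k]$. It has $r$ positions, so a group has $w$ positions in total. Store the nodes of each group in distinct positions of that group.

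4. For each $t\in\mathbb Z_4^k$ and $s\in[k]$, there is an *anchor cell* $Q_{t,s}$ whose facets are new singletons. The set $X(Q_{t,s})$ is the union, over all groups, of the pools $(s',b,h)$ with $s'\ne s$ and $b\in\{t_{s'},t_{s'}+1\}$.

5. Let $aa'$ be a conflict, taken in either order, where $a$ is stored in position $p$ of the register $(Q,t,s)$. Define
$$J(a,a')=\bigcup_{s'\ne s}F(Q,s',t_{s'})\ \cup\bigcup_{\lambda:\ \lambda_p\in S(a,a')}F(Q,s,t_s,\lambda).$$
For a main cell $Q'$, the set $X(Q')$ is the union of the sets $J(a,a')$ with $a'$ stored in $Q'$ and of the cores of all the anchor concepts $C(Q_{t,s},\mathbf 0)$.

As no conflict lies inside a group, $X(Q')$ avoids the pools of the group of $Q'$. In particular, it avoids the facets of $Q'$.

Each group has $4^kq^2$ concepts and $16kq^2\le4\cdot4^kq^2$ points, giving at most $n/2$ concepts and points over all groups. The anchors add $k4^k(4^k+4k)=o(n)$. Every core has at least two points, so the hypotheses of Lemma 2 hold.

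The concepts just defined are pairwise distinct. Those of one cell have different cores. A concept of $Q_{t,s}$ contains no point of another anchor and meets no pool of slot $s$, so it differs from the concepts of all other cells. A concept of a main cell meets two slot-1 pools of its own group and at most one of any other group, so it determines its group. Its intersection with those two pools determines $(i,j)$, by Lemma 4(b).

For the first direction, let $T$ be an NCTM of size at most $k$, possibly with negative examples. We extract a solution in three steps.

**Step 1: each teaching set lies in the facets of its own cell.** Fix any cell $Q$, and consider the $k4^k$ pairs $\{C(Q,t),C(Q,t+e_s)\}$, where $e_s$ is the $s$-th unit vector. The symmetric difference of this pair is $F(Q,s,t_s)\cup F(Q,s,t_s+2)$. Hence, the $2k$ pairs containing a given concept have pairwise disjoint symmetric differences. A point in the teaching set of that concept distinguishes at most one of these pairs, and none if it lies outside the facets of $Q$. The teaching sets of the cell have at most $k4^k$ points in total, counted with multiplicity. So all of them lie in the facets of $Q$.

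**Step 2: each concept of a main cell uses exactly one positive example per slot.** Let $A=C(Q,t)$ with $Q$ a main cell, let $s\in[k]$, and let $O=C(Q_{t,s},\mathbf 0)$. The concepts $A$ and $O$ agree on the facets of $Q_{t,s}$. By Step 1, no point of $T(O)$ distinguishes them. On the facets of $Q$, they differ exactly in $F(Q,s,t_s)\cup F(Q,s,t_s+1)$, so $T(A)$ meets this subset of $A$. This holds for all $k$ slots and accounts for all of $T(A)$.

**Step 3: decoding.** The *type* of $A$ is the vector $b\in\mathbb Z_4^k$ such that $T(A)$ meets $F(Q,s,b_s)$ for every $s$. By Step 2, $A$ contains all these facets. Two concepts of $Q$ with the same type would therefore clash. Hence, each of the $4^k$ types occurs exactly once in $Q$.

Let $a$ be stored in position $p$ of $(Q,t,s)$, and let $A_a$ be the concept of type $t$ in $Q$. By Lemma 4(a), the slot-$s$ point of $T(A_a)$ lies in $F(Q,s,t_s,\lambda)$ for a unique $\lambda$. Set $\sigma(a)=\lambda_p$. If $\sigma$ violated a conflict $aa'$, then
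$$T(A_a)\subseteq J(a,a')\subseteq A_{a'}\qquad\text{and}\qquad T(A_{a'})\subseteq J(a',a)\subseteq A_a,$$
and these two concepts would clash. So $\sigma$ is a solution.

For the reverse direction, let $\sigma$ be a solution. For each register $(Q,t,s)$, let $\lambda(Q,t,s)\in\Lambda$ list the values of the nodes stored in it, with arbitrary values in unused positions.

For a main cell $Q$, let $T(C(Q,t))$ consist of one point of $F(Q,s,t_s,\lambda(Q,t,s))$ for each $s$. If $k=1$, then the pool $(1,b,i)$ is used by exactly one concept of each cell $(i,j)$, $j\in[q]$. In this case, we choose their points to be distinct, by Lemma 4(c). For an anchor $Q$, let $T(C(Q,t))=\bigcup_sF(Q,s,t_s)$.

This map is positive and has size $k$. Suppose that distinct concepts $A=C(Q,t)$ and $A'=C(Q',t')$ clash.

**Case 1: $Q=Q'$.** For each $s$, we have $t_s\in\{t'_s,t'_s+1\}$ and $t'_s\in\{t_s,t_s+1\}$. In $\mathbb Z_4$, this forces $t_s=t'_s$. So $A=A'$, a contradiction.

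**Case 2: $Q\ne Q'$ and one of them, say $Q'$, is an anchor.** The concept $A'$ contains no point of another anchor, and it misses all pools of one slot. Thus, $T(A)\not\subseteq A'$, a contradiction.

**Case 3: $Q$ and $Q'$ are distinct main cells $(i,j)$ and $(i',j')$ of one group.** Within the pools of this group, each of the two concepts contains only its core. The slot-1 examples force $i=i'$, and so $j\ne j'$. If $k\ge2$, then the slot-2 examples force $j=j'$, a contradiction. If $k=1$, then comparing pools as in Case 1 gives $t=t'$. The two examples are then distinct points of the pool $(1,t,i)$. Both lie in the copy of $P(j)\cap P(j')$, contradicting Lemma 4(b).

**Case 4: $Q$ and $Q'$ are main cells of different groups.** Since $A'$ meets the pools of the group of $Q$, there is a conflict $aa'$ with $a$ in that group and $a'$ stored in $Q'$. This is the only conflict between the two groups. By symmetry, $a$ is therefore stored in $Q$, and we have $T(A)\subseteq J(a,a')$ and $T(A')\subseteq J(a',a)$.

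Let $a$ be stored in position $p$ of $(Q,b,s)$. Comparing pools in the first inclusion gives $t=b$. Lemma 4(a) then gives $\sigma(a)=\lambda(Q,t,s)_p\in S(a,a')$. Likewise, $\sigma(a')\in S(a',a)$, so $\sigma$ violates $aa'$, a contradiction.

Hence, $T$ is a positive NCTM of size $k$. ∎

*Proof of Theorem 3.* Let $\delta$ and $c$ be as in Lemmas 1 and 6, and let $\Phi(n)=k(n)\,n\log n$. For $n\ge3$, we have $\Phi(n)\le8\Phi(n-1)$.

Given a system as in Lemma 1 with $M$ large, take the least $n$ with $c\,\Phi(n)\ge M$. Then $n$ is large and $n\le\Phi(n)\le8M/c$. In $2^{o(M)}$ time, Lemmas 6 and 2 produce an $n$-vertex instance with budget $k(n)$. For either problem, it is a YES-instance if and only if the system is solvable. An $O(2^{\gamma\Phi(n)})$-time algorithm with $\gamma=c\delta/16$ would contradict Lemma 1. ∎

It is known that $\mathrm{NCTD}(\mathcal C)\le\log|\mathcal C|$ [DFSZ14, KSZ19]. So, up to a constant factor, Theorem 3 reaches the largest budget that matters.

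**Theorem 7.** *N-NCTD can be solved in $2^{O(n\log^2n)}$ time and, unless the ETH fails, it cannot be solved in $2^{o(n\log^2n)}$ time.*

*Proof.* We recall the argument for the known bound. While at least two concepts remain, choose a point on which they do not all agree, and keep those with the less frequent label. After at most $\log|\mathcal B|\le\log n$ steps, one concept remains, and the chosen points distinguish it from every other concept. Make them its teaching set, remove it from the class, and start again.

Thus, every instance with $k\ge\log n$ is a YES-instance. For smaller $k$, try all of the at most $(n+1)^{kn}$ teaching maps. The lower bound is Theorem 3 with $k(n)=\max\{1,\lfloor(\log n)/100\rfloor\}$. ∎

## 4 Positive Examples and Large Budgets

In this section, we show that the cost of the positive variant keeps growing with the budget far beyond $\log n$.

**Theorem 8.** *Unless the ETH fails, there are $\gamma,\eta>0$ with the following property. For every budget function $k$ with $k(n)\le\eta n$ for all large $n$, N-NCTD$^+$ with budget $k$ cannot be solved in $O(2^{\gamma\Psi(n)})$ time, where*
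$$\Psi(n)=k(n)\,n\cdot\frac{\log^2(n/k(n))}{\log n}.$$
*In particular, N-NCTD$^+$ cannot be solved in $2^{o(n^2/\log n)}$ time.*

The previous reduction does not extend to this range. Cells have size exponential in $k$, and there can be too few groups to allow only one conflict per pair of groups. We instead use conflict systems whose conflicts are arranged regularly.

Suppose that the nodes of a conflict system are partitioned into *lines*, that the nodes of each line are indexed by the same $K$-element set, and that the lines are partitioned into *families*. The system is *$K$-aligned* if the following hold.

- No conflict lies inside a family.
- For each line $Y$ and family $f$, all conflicts $aa'$ with $a$ in $f$ and $a'$ in $Y$ have the same index of $a$ and the same set $S(a,a')$. If there is such a conflict, we denote this index by $\tau(Y,f)$ and this set by $S(Y,f)$.

Two lines are *joined* if there is a conflict between them. Both ends of such a conflict are determined, so it is unique.

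We prove Theorem 8 in two stages. Lemma 9 encodes aligned systems by concept classes, with one teaching set per line. Lemma 11 then turns an arbitrary system into an aligned one.

**Lemma 9.** *Let $k\ge3$ and $r\ge1$. Given a $K$-aligned system with $N$ lines and $F$ families, where $K\le(k-2)r$, one can construct a class $\mathcal C$ with $O(N+Fk3^r)$ concepts and points such that $\mathrm{NCTD}^+(\mathcal C)\le k$ if and only if the system is solvable. Every concept has at least two points, and the construction takes time polynomial in its size.*

*Proof.* Let $\kappa=k-2$, and regard the indices as distinct pairs $(s,p)\in[\kappa]\times[r]$. A *marker* is a set of two new points. We construct $\mathcal C$ as follows.

1. Each family $f$ has two markers $m_f$ and $\tilde m_f$, and disjoint copies $Z(f,1),\dots,Z(f,2\kappa+1)$ of $[3]^r$. Let $Z(f)$ be the union of these copies, and let $Z=\bigcup_fZ(f)$. Each line $X$ has a marker $m_X$.

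2. For each family $f$ and each $s\in[2\kappa+1]$, there is a *guard*
$$H(f,s)=\big(Z\setminus Z(f,s)\big)\cup m_f\cup\tilde m_f\cup\bigcup_{\text{all lines }X}m_X.$$
Its *pinned marker* is $m_f$ if $s\le\kappa$, and $\tilde m_f$ otherwise.

3. If a line $Y$ has a conflict with a family $f$, and $\tau(Y,f)=(s,p)$, let $W(Y,f)=\{\lambda\in Z(f,s):\lambda_p\notin S(Y,f)\}$. Otherwise, let $W(Y,f)=\emptyset$. For each line $Y$, with family $f'$, there is a concept
$$C(Y)=\Big(Z\setminus\bigcup_fW(Y,f)\Big)\cup m_{f'}\cup m_Y\cup\bigcup_{X\text{ joined to }Y}m_X.$$
Its pinned marker is $m_Y$.

4. For each concept $C$ from items 2 and 3 and each point $v$ of its pinned marker, there is a concept $C\setminus\{v\}$.

The claims about the size are immediate.

For the first direction, let $T$ be a positive NCTM of size at most $k$. By item 4, the teaching set of each concept from items 2 and 3 contains its pinned marker. This leaves room for at most $\kappa$ other points.

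Fix a family $f$. Its $2\kappa+1$ guards form $\kappa(2\kappa+1)$ pairs. A point of one guard is absent from at most one other guard of $f$, and from none if it lies outside $Z(f)$. The guards of $f$ have at most $\kappa(2\kappa+1)$ unpinned examples in total, so all of these lie in $Z(f)$.

Now let $X$ be a line of $f$, and let $s\le\kappa$. Since $W(X,f)=\emptyset$, we have
$$T(H(f,s))\subseteq m_f\cup Z(f)\subseteq C(X).$$
Hence, $T(C(X))$ meets $C(X)\setminus H(f,s)=Z(f,s)$. It follows that
$$T(C(X))=m_X\cup\{\lambda^{X,1},\dots,\lambda^{X,\kappa}\},\qquad\text{where }\lambda^{X,s}\in Z(f,s).\tag{1}$$

Give the node of $X$ with index $(s,p)$ the value $\lambda^{X,s}_p$. If $Y$ is joined to $X$, then $T(C(X))\subseteq C(Y)$ holds exactly when the node of $X$ with index $\tau(Y,f)$ has its value in $S(Y,f)$. The concepts $C(X)$ and $C(Y)$ are distinct, since their family markers differ. So, for teaching sets of the form (1), they clash exactly when the conflict between $X$ and $Y$ is violated. Thus, the values form a solution.

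For the reverse direction, encode a solution by teaching sets of the form (1). Teach $H(f,s)$ by its pinned marker and one point from each of $Z(f,s+1),\dots,Z(f,s+\kappa)$, with indices modulo $2\kappa+1$. The pairs of concepts from items 2 and 3 are distinguished as follows.

- Of two guards of one family, one uses a point of the set $Z(f,s)$ that the other omits.
- The pinned marker of a guard of $f$ is absent from all guards and line concepts of other families.
- Let $X$ be a line of $f$. If $s\le\kappa$, then $\lambda^{X,s}$ distinguishes $C(X)$ and $H(f,s)$. If $s>\kappa$, then $\tilde m_f$ does.
- Distinct lines $X$ and $Y$ that are not joined are distinguished by $m_X$. Joined lines are distinguished by a point of $Z$, as their conflict is not violated.

Finally, teach each concept $C\setminus\{v\}$ from item 4 by $T(C)\setminus\{v\}$. The pinned marker distinguishes $C$ and its two derived concepts from each other. Each pair in the list above is distinguished by an unpinned point or by both points of a marker. Therefore, it remains distinguished when either or both of its concepts are replaced by derived ones. So $T$ is a positive NCTM of size $k$. ∎

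To align a system, we replace its conflicts by paths in a routing network. We use the following classical fact [Ben64], whose proof we include for completeness.

**Lemma 10.** *Every permutation of a finite product $A_0\times\dots\times A_p$ is a composition of $2p+1$ permutations that change only coordinate $0,1,\dots,p,\dots,1,0$, respectively. They can be found in polynomial time.*

*Proof.* The case $p=0$ is trivial. Otherwise, let $A'=A_1\times\dots\times A_p$. Form a bipartite multigraph on two copies of $A'$ with one edge per element, joining its $A'$-part to the $A'$-part of its image. This graph is $|A_0|$-regular, so by König's theorem it has a proper edge coloring with color set $A_0$.

First replace coordinate 0 of each element by its color. Then move its $A'$-part to the target, and lastly set coordinate 0 to the target. All three maps are permutations. Apply induction to the middle one, separately for each color. ∎

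**Lemma 11.** *Let $d\ge16$ and $r\ge1$. Consider a conflict system of maximum degree at most 6 with at most*
$$\frac{16^r4^d}{48(1+d/r)}$$
*nodes. In time polynomial in $2^{r+d}$, one can construct a $2^d$-aligned system with $O(4^r)$ families of $4^r2^d$ lines each that is solvable if and only if the given system is.*

*Proof.* Let $b=\min\{r,\lfloor d/2\rfloor\}$ and $p=\lceil d/b\rceil$. Let $\ell=2^e$ be the least power of two that is at least $8p$. Then $4\mid\ell$ and $\ell\le16p\le48(1+d/r)$. Also, $e\le\log(16d)\le d/2$, and so $d-e\ge b$.

An *address* is a tuple
$$(u,z,w,y)\in[4^r]\times\{0,1\}^{2r}\times\{0,1\}^{d-e}\times\{0,1\}^d.$$
There are $16^r4^d/\ell$ addresses, so we may identify the given nodes with distinct addresses.

**Moves.** A *move* is a permutation of the addresses of one of the following four *kinds*:

1. any permutation that leaves $w$ and $y$ unchanged;
2. the map $\mathsf S$ that exchanges the first $b$ bits of $z$ with the first $b$ bits of $w$, and the next $b$ bits of $z$ with the first $b$ bits of $y$;
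3. the map $\mathsf R$ that rotates each of $w$ and $y$ cyclically to the left by $b$ positions;
4. the map $\mathsf R^{-1}$.

Moves have the following property.

> $(*)$ For each kind and all $z,z'$, there are permutations $\alpha$ of $\{0,1\}^{d-e}$ and $\beta$ of $\{0,1\}^d$ such that $w'=\alpha(w)$ and $y'=\beta(y)$ whenever a move of that kind takes $(u,z,w,y)$ to $(u',z',w',y')$.

For $\mathsf S$, the maps $\alpha$ and $\beta$ add the corresponding $b$ bits of $z\oplus z'$ to the first $b$ bits, modulo 2. For the other kinds, they are identities or rotations.

We claim that every permutation of the addresses is a composition of exactly $\ell$ moves. Let coordinate 0 be $(u,z)$. For $j\in[p]$, let coordinate $j$ consist of the bits of $w$ and $y$ in positions $(j-1)b+1,\dots,jb$, as far as these exist. Apply Lemma 10.

A factor that changes only coordinate 0 is a move. For $j\ge1$, the map $\mathsf S\mathsf R^{j-1}$ permutes bit positions and carries those of coordinate $j$ into $z$. So a factor that changes only coordinate $j$ has the form
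$$\mathsf R^{-(j-1)}\,\mathsf S\,\varphi\,\mathsf S\,\mathsf R^{j-1},$$
where $\varphi$ is a move of the first kind. Between consecutive factors, the rotations cancel down to at most one move. This gives at most $8p$ moves, and we pad with identities.

**Paths.** Orient the conflicts arbitrarily. Take a proper edge coloring with 11 colors, and refine it by the pair $(S(a,a'),S(a',a))$, where $a$ is the tail. This splits the conflicts into $O(1)$ classes, each of which is a matching. For each class $\chi$, extend the map from tails to heads to a permutation of the addresses, and write it as a sequence of $\ell$ moves.

The new system has a *home family* for each $z\in\{0,1\}^{2r}$. It also has a *wire family* $(\chi,h,\rho,z)$ for each class $\chi$, kind $h$, *residue* $\rho\in\mathbb Z_4$, and $z\in\{0,1\}^{2r}$. Home families have residue 0.

The nodes of each family are the triples $(u,x,y)\in[4^r]\times\{0,1\}^d\times\{0,1\}^d$. We read $x$ as a pair $(t,w)\in\mathbb Z_\ell\times\{0,1\}^{d-e}$. In a family of even residue, a line fixes $(u,x)$ and its nodes are indexed by $y$. In a family of odd residue, a line fixes $(u,y)$ and its nodes are indexed by $x$. The numbers of families and lines are as claimed.

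The original node with address $(u,z,w,y)$ becomes the node $(u,(0,w),y)$ of the home family $z$. Consider an original conflict from $a$ to $a'$ in class $\chi$. Let $(u_t,z_t,w_t,y_t)$ be the image of $a$ after the first $t$ moves of $\chi$, and let $h_t$ be the kind of move $t$. Put $v_0=a$ and $v_\ell=a'$. For $0<t<\ell$, let
$$v_t=(u_t,(t,w_t),y_t)\quad\text{in the family }(\chi,h_t,t\bmod4,z_t).$$
Since moves are permutations, the inner nodes of all these paths are distinct.

Replace $aa'$ by the conflicts $v_{t-1}v_t$, for $t\in[\ell]$, with the sets
$$S(v_{t-1},v_t)=\begin{cases}S(a,a')&\text{if }t=1,\\\{2,3\}&\text{if }t>1,\end{cases}\qquad S(v_t,v_{t-1})=\begin{cases}\{1\}&\text{if }t<\ell,\\S(a',a)&\text{if }t=\ell.\end{cases}$$
There are no other conflicts.

**Equivalence.** Fix values $\sigma(a)$ and $\sigma(a')$. If $\sigma(a)\notin S(a,a')$, then giving all inner nodes the value 1 violates no conflict on the path. If $\sigma(a')\notin S(a',a)$, then the same holds for the value 2. If $aa'$ is violated, then avoiding the first $\ell-1$ conflicts forces $v_1,\dots,v_{\ell-1}$, in turn, to take values in $\{2,3\}$, and the last conflict is violated. As the paths have no inner node in common, the two systems are equivalent.

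**Alignment.** Every new conflict joins families with consecutive residues, so none lies inside a family. Fix two families that have a conflict between them. This pair determines:

- the class $\chi$, since at least one of them is a wire family;
- which of them comes first along the paths, by their residues;
- whether the conflict is the first, the last, or an inner one of its path, and hence its two sets;
- the strings $z$ and $z'$ before and after the move;
- the kind of the move, which is recorded in the later family if that is a wire family, and is the kind of the last move of $\chi$ otherwise.

Let $\alpha$ and $\beta$ be given by $(*)$, and let $\hat\alpha(t,w)=(t+1,\alpha(w))$. Every conflict between the two families joins a node $(u,x,y)$ of the earlier one to a node $(u',\hat\alpha(x),\beta(y))$ of the later one.

Both $\hat\alpha$ and $\beta$ are permutations. So the $x$-coordinate of either end determines that of the other, and the same holds for $y$. The residues have opposite parity, so the coordinate fixed by a line of one family is the index in the other. Hence, all conflicts between a given line and the other family reach the same index, with the same set. The system is $2^d$-aligned. ∎

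*Proof of Theorem 8.* Let $n$ be large and write $k=k(n)$. We first show that, for an absolute constant $c'>0$, every system of maximum degree at most 6 with at most $c'\Psi(n)$ nodes reduces in $2^{O(\sqrt n)}$ time to an $n$-vertex instance with budget $k$. For $k\le2$, this follows from Lemmas 6 and 2. So let $k\ge3$.

For $r\ge1$, put $d=\lfloor\log((k-2)r)\rfloor$, so that $kr/6\le2^d\le(k-2)r$. Provided that $d\ge16$, Lemmas 11 and 9 produce a class with $O(16^r2^d+12^rk)$ concepts and points. Let $A\ge1$ be an absolute constant such that this number, increased by 3, is at most $A\cdot16^rrk$.

Set $\eta=1/(32A)$, and choose the largest $r$ with $A\cdot16^rrk\le n$. Since $k\le\eta n$, we have $r\ge1$. By maximality,
$$16^rrk\ge\frac{n}{32A}\qquad\text{and}\qquad r=\Omega(\log(n/k)).$$
In particular, $kr=\Omega(\log n)$, and so $d\ge16$ for large $n$. Lemma 2 now turns the class into an $n$-vertex instance. Since $r,d\le\log n$, the number of nodes allowed by Lemma 11 is
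$$\frac{16^r4^d}{48(1+d/r)}=\Omega\Big(16^rrk\cdot kr\cdot\frac{r}{r+d}\Big)=\Omega\Big(\frac{kn\,r^2}{\log n}\Big)=\Omega(\Psi(n)).$$
This gives the claimed reduction.

The function $x\mapsto x\log^2(n/x)$ is increasing on $[1,n/16]$. Together with $k(n)\le2k(n-1)\le n/16$, this gives $n\log n\le\Psi(n)\le4\Psi(n-1)$ for large $n$. Given a system as in Lemma 1 with $M$ large, take the least large $n$ with $c'\Psi(n)\ge M$. Then $n\le\Psi(n)\le4M/c'$. An $O(2^{\gamma\Psi(n)})$-time algorithm with $\gamma=c'\delta/8$ would contradict Lemma 1.

The last assertion follows by taking $k(n)=\max\{1,\lfloor\eta n\rfloor\}$. ∎

## 5 Conclusion

Under the ETH, we determined the running time of N-NCTD up to a constant factor in the exponent, both for each fixed budget and overall. We did the same for N-NCTD$^+$ with any budget up to $n^{1-\varepsilon}$.

Two questions remain. First, for $k=n^{1-o(1)}$, the exponent in Theorem 8 is smaller than the exponent $O(kn\log(n/k))$ of exhaustive search by a factor of $\log n/\log(n/k)$. In particular, we do not know whether N-NCTD$^+$ needs $2^{\Omega(n^2)}$ time. An instance has $O(n^2)$ bits, whereas there are $2^{\Omega(M\log M)}$ bounded-degree conflict systems with $M$ nodes. So no reduction from which the system can be recovered can go beyond $M=O(n^2/\log n)$.

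Second, our graphs have diameter 2. It is open whether the dependence on $D$ in the $2^{O(nDk\log n)}$-time algorithm for balls is optimal when $D$ grows with $n$.
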